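# Stock Pollution under Continual Renegotiation: γ-Core Stability without Convex Damages

Claude

*Autonomous unpublished manuscript*

**Abstract** A treaty on a stock pollutant can be reopened at any date, so it must lie in the γ-core of a game whose payoffs include the treaty's own future transfers. This paper proves that such a treaty exists in continuous time for any number of heterogeneous agents with strictly concave revenues and nondecreasing Lipschitz damages, convex or not. There is one stock, total marginal damage is bounded away from zero, and decay is bounded and Lipschitz. Without noise, the stock must also reinforce itself more slowly than agents discount. Existence also holds in discrete time with short periods if the stock is noisy, or if the model is convex with linear decay and no dominant victim. With noise, a continuous core-selecting rule can be applied at every stock in every environment, with nonnegative individual prices, if and only if it gives no surplus to an agent whose price is zero. Profit-neutral permits pass this test. The *w*-value fails it, and with three or more agents its repeated use can be blocked even under convex damages.

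**Keywords:** Dynamic γ-core; Stock pollutant; Non-convex damages; *w*-value; Profit-neutral permits; Fiscal balance

## 1. Introduction

Greenhouse gases accumulate, and the countries that emit them cannot bind their future governments. An efficient treaty must therefore be acceptable to every group of countries at every level of the stock. It should also survive thresholds and natural feedbacks, which make the problem non-convex.

For static problems, the standard stability test is the γ-core of Chander and Tulkens (1995, 1997), under which a deviating coalition faces outsiders who act individually. Helm (2001) proved it non-empty for concave revenues and convex damages, and Stamatopoulos (2020) treated other aggregative games. Fan and Wang (2025) obtain a particular element, the *w*-value, from a market in which each agent's permits equal its non-cooperative emissions. They close by proposing to relax the curvature assumptions.

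Dynamic treatments differ in what follows a deviation. In one approach the breakdown is permanent (Eyckmans and Tulkens, 2003; Chander and Wooders, 2010; Chander, 2017). In the other, due to Germain, Toint, Tulkens and de Zeeuw (2003), agents correctly expect cooperation to resume. Sorger (2006) and Jørgensen (2010) use related recursive ideas. This paper follows the second approach.

That approach has lacked a general existence theorem. An agent's effective damage includes the effect of today's emissions on its future transfers. It is therefore endogenous, and it need be neither convex nor increasing, so the static theorems do not apply. To my knowledge, the core property has been derived from primitives only for linear damages (Germain et al., 2003, 2010) or specific functional forms. Other cases have been handled numerically.

This paper proves three things.

1. In continuous time the dynamic γ-core is non-empty under Assumptions 1–3 below, which impose no curvature on damages or decay (Theorem 1).
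2. In discrete time it is non-empty for all short periods if there is any noise. Without noise, the same holds in the convex model with linear decay when no agent bears too much of the marginal damage (Theorem 2).
3. With noise, the rules that can always be applied recursively with nonnegative prices are exactly the windfall-free ones (Theorem 3). Repeated use of the *w*-value can be blocked (Theorem 4).

Over a short interval, effective damages are nearly linear, so convexity no longer matters. The difficulty is to keep them increasing. Full grandfathering pays permit sellers more when the stock is higher, which can make them welcome pollution. Removing that windfall gives a maximum principle that keeps every price nonnegative.

Section 2 sets out the model. Section 3 studies the game at a given stock, and Section 4 the dynamic game. Section 5 discusses scope, Section 6 gives an example, and Section 7 concludes. Proofs are in the appendices.

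## 2. Stock externality game model

### 2.1. Basic setting and notation

The agents form the set $N=\{1,\dots,I\}$, with $I\ge2$. Agent $i$ emits $s_i\in[0,m_i]$, receives the flow $u_i(s_i)-d_i(S)$, and discounts at the common rate $r>0$. Welfare is transferable. The stock $S\in\mathbb R$, measured from a reference level, evolves in time $\tau$ by

$$dS=b(S,s)\,d\tau+\sigma\,dB,\qquad b(S,s)=\sum_j s_j-g(S).$$

Here $g$ is natural decay, $B$ is a Brownian motion, and $\sigma\ge0$.

**Assumption 1.** Each $u_i$ is continuous and strictly concave on $[0,m_i]$ and differentiable on $(0,m_i]$, with $u_i'(0+)=\infty$ and $u_i'(m_i)=0$.

**Assumption 2.** Each $d_i$ is nondecreasing and Lipschitz. Total damage $D=\sum_i d_i$ satisfies $D'\ge\kappa>0$ almost everywhere. The function $g$ is bounded and Lipschitz.

**Assumption 3.** If $\sigma=0$, then $g'\ge-\lambda$ almost everywhere for some $\lambda<r$.

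Damages may be S-shaped, and the stock may have several steady states. Linear decay and polynomial damages are covered on any bounded range where total marginal damage is bounded away from zero.

**Notation.** Put $\varepsilon=\sigma^2/2$ and $\pi_i(p)=\max_s\{u_i(s)-ps\}$, with maximizer $f_i(p)$. Then $\pi_i'=-f_i$. The function $f_i$ is continuous, equals $m_i$ for $p\le0$, and is strictly decreasing for $p\ge0$. A coalition subscript denotes a sum, as in $T_C=\sum_{i\in C}T_i$. The unit simplex of $\mathbb R^I$ is $\Delta$, the supremum norm is $\|\cdot\|$, and $K$ denotes a finite constant.

### 2.2. Basic model

#### 2.2.1. Basic model of the grand coalition

Let $W^*(S)$ be maximal expected discounted total welfare. By standard dynamic programming, $W^*$ is a continuous viscosity solution of

$$rW^*-\varepsilon W^{*\prime\prime}=H(S,-W^{*\prime}),\qquad H(S,p)=\sum_i\pi_i(p)-D(S)+p\,g(S),\tag{1}$$

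and is of class $C^2$ if $\sigma>0$ (Krylov, 1980; Bardi and Capuzzo-Dolcetta, 1997; Fleming and Soner, 2006). The efficient emission price is $t(S)=-W^{*\prime}(S)$.

**Lemma 1.** $W^*$ is Lipschitz, and $0<t_0\le t\le t_1$ for some constants $t_0,t_1$. If $\sigma=0$, then $t$ has one-sided limits everywhere.

**Proof.** See Appendix A. □

#### 2.2.2. Basic model of a deviating coalition

**Definition 1. (Agreement)** An agreement is a vector of Lipschitz functions $W=(W_i)$ with $\sum_iW_i=W^*$. If $\sigma>0$, they are $C^2$. If $\sigma=0$, their derivatives have one-sided limits everywhere. Agent $i$'s *price* and *income* are

$$T_i=-W_i',\qquad k_i=rW_i-\varepsilon W_i''.$$

Thus $\sum_iT_i=t$. At the countably many jumps, prices are defined by their right limits.

Suppose the agreement is suspended for a short time $h$ at a continuity point $S$ of $T$, and then resumes. If emissions are $s$, agent $i$ obtains

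$$W_i(S)+h\big[u_i(s_i)-d_i(S)-T_i\,b(S,s)-k_i(S)\big]+o(h).\tag{2}$$

The *stage game* is therefore the game with payoffs $u_i(s_i)-d_i(S)-T_ib(S,s)$. An agent acting alone has the dominant strategy $\tilde s_i=f_i(T_i)$. Hence the γ-deviation value of a coalition is

$$v_\gamma(C;S,T)=\sum_{i\in C}\big[\pi_i(T_C)-d_i(S)\big]-T_C\Big[\sum_{j\notin C}\tilde s_j-g(S)\Big].\tag{3}$$

**Definition 2. (Dynamic γ-core)** An agreement is in the dynamic γ-core if $k_C(S)\ge v_\gamma(C;S,T(S))$ for every coalition $C$ and every continuity point $S$ of $T$.

For $C=N$ equality holds by (1). The agreement appears on both sides of the inequality, so this is a fixed-point condition. Although it is local, it controls deviations of any length.

**Lemma 2.** Let $W$ be in the dynamic γ-core, with $T\ge0$. Suppose $C$ withdraws at stock $S$ and uses any adapted emissions until a stopping time, possibly infinite, when the agreement resumes. In the meantime transfers stop and outsiders emit $f_j(T_j(S_\tau))$. Then the expected welfare of $C$ is at most $W_C(S)$. If $\sigma=0$, this holds along every Filippov path, on which the outsiders' total emission at a jump may take any value between its one-sided limits.

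**Proof.** See Appendix B. □

In discrete time, a period has length $h$, payoffs are $h[u_i-d_i]$, and the discount factor is $\beta=1-rh$. The next stock is $S^+=S+hb(S,s)+\sigma\sqrt h\,Z$, with $Z$ standard normal. Let $W_h^*$ be maximal total welfare. The following is the stationary form of the concept of Germain et al. (2003).

**Definition 3. ($h$-period γ-core)** Let $W^h$ be a continuous vector function of at most linear growth with $\sum_iW_i^h=W_h^*$. At each $S$, consider the game with payoffs

$$U_i(s)=h[u_i(s_i)-d_i(S)]+\beta\,\mathbb E\,W_i^h(S^+).$$

Then $W^h$ is in the $h$-period γ-core if, for all $S$ and $C$, every pure or mixed Nash equilibrium between $C$ and the individual outsiders gives $C$ at most $W_C^h(S)$.

Such equilibria exist, because payoffs are continuous and action sets are compact.

## 3. Analysis of the stage game

Price Constraint I of Fan and Wang (2025) gives agent $i$ the permits $\bar s_i$ and the transfer

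$$T_i\Big(\sum_js_j-\sum_j\bar s_j\Big)+t(\bar s_i-s_i).\tag{4}$$

Here it is used with the prices of Definition 1. Define

$$\phi_i(p)=\pi_i(p)+p\tilde s_i-u_i(\tilde s_i)=\int_{T_i}^p[f_i(T_i)-f_i(q)]\,dq,\qquad G=\sum_i\phi_i(t).$$

Substitution in (3) gives

$$v_\gamma(C)-\sum_{i\in C}v_\gamma(\{i\})=\sum_{i\in C}\phi_i(T_C).\tag{5}$$

So $G$ is the surplus from cooperation. A division $x$ of $G$ is *stable* if $x_C\ge\sum_{i\in C}\phi_i(T_C)$ for all $C$.

**Lemma 3.** The transfers (4) sum to zero for all emissions. They make the efficient emission $f_i(t)$ dominant in the stage game and give agent $i$ the payoff $v_\gamma(\{i\})+x_i$, where

$$x_i=\phi_i(t)+t(\bar s_i-\tilde s_i)-T_i\sum_j(\bar s_j-\tilde s_j).\tag{6}$$

For every agreement, some permits make these payoffs equal to the incomes $k_i$.

**Proof.** See Appendix C. □

Two allocations matter below.

- Full grandfathering, $\bar s_i=\tilde s_i$, gives the *w*-value $x_i=\phi_i(t)$.
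- The permits $\bar s_i=\tilde s_i-\phi_i(t)/t$ satisfy $\pi_i(t)+t\bar s_i=u_i(\tilde s_i)$, so they are profit-neutral in the sense of Bovenberg and Goulder (2001). They give $x_i=\theta_iG$ with $\theta=T/t$, which is the rule of Chander and Tulkens (1995).

Part (i) of the next lemma is due to Fan and Wang and to Chander and Tulkens. Part (ii) supplies a uniform margin.

**Lemma 4.** Let $T\ge0$ and $t>0$.

(i) Both divisions above are stable.

(ii) There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and $t\in[t_0,t_1]$, the division

$$x_i^\eta=\eta+\theta_i(G-I\eta)$$

satisfies the constraint of every nonempty proper coalition with slack at least $\eta/2$.

**Proof.** See Appendix C. □

## 4. Analysis of the dynamic game

### 4.1. Non-emptiness of the dynamic γ-core

**Theorem 1.** Under Assumptions 1–3, the dynamic γ-core contains an agreement with $T\ge0$.

(i) If $\sigma>0$, it can be chosen to use profit-neutral permits at every stock.

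(ii) If $\sigma=0$, it can be chosen so that the shares $T_i/t$ are step functions, with finitely many steps on each bounded interval.

**Proof.** See Appendices D and E. □

By Lemmas 2 and 3, this agreement is implemented by a fiscally balanced market, and no coalition gains by leaving it, briefly or forever.

For discrete time without noise, call the model *classical* if the following hold on an open interval containing $J=[0,\sum_im_i/\delta]$, for some $\delta>0$: $g(S)=\delta S$, each $d_i$ is $C^1$, and $D$ is convex. The stock never leaves $J$ when $h\delta\le1$. Put

$$\nu_j=\max_J\frac{d_j'}{D'},\qquad \bar f_j(p)=\frac1p\int_0^pf_j(q)\,dq.$$

There is *no dominant victim* if

$$f_j(\nu_jp)>\bar f_j(p)\quad\text{for all }j\text{ and all }p\in t(J).\tag{7}$$

If abatement costs are quadratic over the relevant range, so that $f_j$ is linear on $[0,\max_Jt]$, then (7) says that each agent bears less than half of total marginal damage.

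**Theorem 2.** Under Assumptions 1–3, the $h$-period γ-core is non-empty for all sufficiently small $h$ in each of the following cases:

(i) $\sigma>0$;

(ii) $\sigma=0$, the model is classical with state space $J$, and there is no dominant victim.

**Proof.** See Appendix F. □

### 4.2. Characterization of the rules that can be repeated

**Definition 4.** A *sharing rule* is a continuous map that assigns a stable division $x(T)$ to every $T\ge0$. It is *windfall-free* if $x_i(T)=0$ whenever $T_i=0$. An agreement *follows* the rule if, at every stock, $T\ge0$ and $k_i=v_\gamma(\{i\})+x_i(T)$ for all $i$.

An agreement that follows a sharing rule is in the dynamic γ-core, by (5). The Chander–Tulkens rule, with $x(0)=0$, is windfall-free. The *w*-value is not.

**Theorem 3.** Fix $r$ and revenues satisfying Assumption 1. For a sharing rule $x$, the following are equivalent:

(a) $x$ is windfall-free;

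(b) for every $\sigma>0$ and all damages and decay satisfying Assumption 2, some agreement follows $x$.

**Proof.** See Appendices D and G. □

For the *w*-value, allowing negative prices does not help.

**Theorem 4.** Let $I\ge3$, and fix $r$ and revenues satisfying Assumption 1. There are $\sigma>0$ and convex damages satisfying Assumption 2, with $g=0$, such that no agreement in the dynamic γ-core is implemented by $\bar s=\tilde s$ at every stock.

**Proof.** See Appendix G. □

## 5. Discussion

Theorem 4 is consistent with the static stability of the *w*-value. In a static game every price $T_i$ is a physical marginal damage. Under renegotiation it also reflects future permit profits, which can reverse its sign.

The two parts of Theorem 1 need different arguments. With noise, the construction resembles the use of elliptic systems for Nash equilibria (Bensoussan and Frehse, 2002), and the additional step is the proof that prices stay nonnegative. Without noise the equations are singular. The proof first solves a convexified problem, and then uses the margin of Lemma 4 to replace mixtures of shares by intervals of the stock, in the spirit of the Filippov–Ważewski relaxation theorem. These intervals may be narrow. Fallback emissions may jump between them, which is why Lemma 2 covers Filippov paths, as Jaakkola and Wagener (2026) do for non-cooperative games.

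The results have limits. Outsiders are assumed to act individually and to expect renegotiation, so nothing is asserted about the core based on permanent breakdown. Uniqueness is not claimed. Long periods are not covered, and neither are deterministic discrete-time models outside Theorem 2(ii).

## 6. An illustrative example

### 6.1. Calculation steps

For $\sigma>0$:

(1) Solve (1) for $W^*$ and $t$.

(2) Solve $rW_i-\varepsilon W_i''=v_\gamma(\{i\})+T_iG/t$, with $T=-W'\ge0$ and $\sum_iW_i=W^*$.

(3) Issue the permits $\tilde s_i-\phi_i(t)/t$ and apply (4).

### 6.2. A three-agent example

Let $u_i(s)=2\sqrt s-s$ on $[0,1]$, so that $f_i(p)=(1+p)^{-2}$ and $\pi_i(p)=(1+p)^{-1}$. Let $d_1=0$ and $d_2=d_3=D/2$. For any admissible $D$, $g$ and $\sigma$, step (2) is solved by

$$W_1=1/r,\qquad W_2=W_3=(W^*-1/r)/2.$$

At a stock where $t=1$, prices are $(0,\tfrac12,\tfrac12)$ and fallback emissions are $(1,\tfrac49,\tfrac49)$. Each agent's efficient emission is $\tfrac14$, and the profit-neutral permits are $(\tfrac12,\tfrac7{18},\tfrac7{18})$.

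**Table 1**
Gains over non-cooperation at $T=(0,\frac12,\frac12)$

| Coalition | By deviating | Profit-neutral permits | *w*-value |
|---|---|---|---|
| {1} | 0 | 0 | 1/2 |
| {2} or {3} | 0 | 11/36 | 1/18 |
| {1,2} or {1,3} | 1/6 | 11/36 | 5/9 |
| {2,3} | 1/9 | 11/18 | 1/9 |
| {1,2,3} | 11/18 | 11/18 | 11/18 |

Both divisions are stable at these prices. However, the *w*-value leaves $\{2,3\}$ no slack, and it pays agent 1 the amount $t^2/(1+t)$, which increases with $t$. If anticipating this payment makes $T_1$ slightly negative, $\{2,3\}$ blocks. This is the mechanism behind Theorem 4.

## 7. Conclusion

Under Assumptions 1–3, a continually renegotiated treaty on one pollution stock can be efficient, fiscally balanced and γ-stable without convex damages. With noise, the price constraints of the *w*-value achieve this once grandfathered permits are replaced by profit-neutral ones. Several interacting stocks and long negotiation periods remain to be studied.

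## Appendix A. Proof of Lemma 1

Run the same emissions and noise from two initial stocks that differ by $a>0$. If $L$ is the Lipschitz constant of $g$, the gap at time $\tau$ is at least $ae^{-L\tau}$. Hence

$$W^*(S)-W^*(S+a)\ge\frac{\kappa a}{r+L}.$$

If $\sigma=0$, the gap is at most $ae^{\lambda\tau}$, so $W^*$ is Lipschitz.

Let $\sigma>0$. Since the drift is bounded and $D$ is Lipschitz, $rW^*+D$ is bounded. By the mean value theorem, every unit interval contains a point where $|W^{*\prime}|\le K$. Equation (1) gives $|W^{*\prime\prime}|\le K(1+|W^{*\prime}|)$, and Gronwall's inequality then bounds $W^{*\prime}$ everywhere.

Let $\sigma=0$. Suppose $t$ has two limit values $p<q$ on one side of $S_0$, along points of differentiability. By (1),

$$H(S_0,p)=H(S_0,q)=rW^*(S_0).$$

Put $m=(p+q)/2$. Since $H$ is strictly convex in positive prices, $H(S,m)<rW^*(S)$ near $S_0$. Arbitrarily near $S_0$ there are points $S_1<S_2$ with $t(S_1)<m<t(S_2)$. So $W^*(S)+mS$ has a local maximum between them. At that maximum, the viscosity subsolution property gives $rW^*\le H(\cdot,m)$, a contradiction. □

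## Appendix B. Proof of Lemma 2

Let $w_C=\sum_{i\in C}[u_i(s_i)-d_i(S)]$. At continuity points of $T$, Definition 2 gives

$$w_C-T_Cb+\varepsilon W_C''-rW_C\le0\tag{B.1}$$

for all emissions of $C$. If $\sigma>0$, Itô's formula shows that

$$\int_0^\tau e^{-r\xi}w_C\,d\xi+e^{-r\tau}W_C(S_\tau)\tag{B.2}$$

is a supermartingale during the withdrawal. Optional stopping proves the claim. Bounded drift and linear growth justify passing to unbounded stopping times.

If $\sigma=0$, (B.1) says that (B.2) has nonpositive derivative at almost all times when $S_\tau$ is a continuity point. At almost all other times $\dot S=0$, because the jump set is countable. At such a time, take the limit of (B.1) from the side on which outsiders emit less. The corresponding drift is at most $\dot S=0$. Since $T_C\ge0$, we get $w_C\le rW_C$. So (B.2) is nonincreasing. □

## Appendix C. Proofs of Lemmas 3 and 4

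*Lemma 3.* The transfers sum to zero because $\sum_iT_i=t$. Adding (4) to the stage payoff gives

$$u_i(s_i)-ts_i-d_i(S)+t\bar s_i-T_i\Big(\sum_j\bar s_j-g(S)\Big).$$

This does not depend on the others' emissions and is maximized at $f_i(t)$, which yields (6). For an agreement, put $x_i=k_i-v_\gamma(\{i\})$. These numbers sum to $G$, by (1) and (5). The permits $\bar s_i=\tilde s_i+(x_i-\phi_i(t))/t$ deliver them.

*Lemma 4.* The function $\phi_i$ is convex and nonnegative, and it vanishes at $T_i$. For $i\in C$ we have $0\le T_i\le T_C\le t$. If $T_i<t$, then

$$\phi_i(T_C)\le\frac{T_C-T_i}{t-T_i}\,\phi_i(t)\le\theta_C\,\phi_i(t).$$

If $T_i=t$, both ends are zero. This proves (i). It also shows that the slack of $C$ under $x^\eta$ is at least

$$\theta_C\sum_{j\notin C}\phi_j(t)+\eta\,(|C|-I\theta_C).\tag{C.1}$$

Let $c$ be the minimum of $\phi_j(t)$ over all $j$, $t\in[t_0,t_1]$ and $0\le T_j\le(1-\frac1{2I})t$. It is positive because $f_j$ is strictly decreasing. Put $\eta_0=c/(4I^2)$. If $\theta_C\le\frac1{2I}$, then (C.1) is at least $\eta/2$. Otherwise it is at least $c/(2I)-I\eta\ge\eta/2$. □

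## Appendix D. Proofs of Theorem 1(i) and of (a) ⇒ (b) in Theorem 3

Let $x$ be either a windfall-free rule, in which case put $\eta=0$, or the division $x^\eta$ of Lemma 4. Put $c_i=u_i(m_i)+\eta$. For $\theta\in\Delta$ define

$$\Phi_i(S,\theta)=v_\gamma(\{i\};S,t(S)\theta)+x_i(t(S)\theta).$$

The function $\Phi_i+d_i$ is bounded and depends continuously on $(t(S),g(S),\theta)$. Moreover,

$$\sum_i\Phi_i=H(S,t(S)),\qquad \Phi_i=c_i-d_i(S)\ \text{ whenever }\theta_i=0.\tag{D.1}$$

Let $\sigma>0$. We construct an agreement with $T\ge0$ and $k_i=\Phi_i(S,T/t)$.

**Step 1: A fixed point.** Define

$$R\psi(S)=\frac1{2\sqrt{r\varepsilon}}\int_{\mathbb R}e^{-\sqrt{r/\varepsilon}\,|S-\xi|}\,\psi(\xi)\,d\xi.$$

For continuous $\psi$ of linear growth, $R\psi$ is the unique solution of $rW-\varepsilon W''=\psi$ with linear growth. The operator $rR$ is convolution with a probability density. For bounded $\psi$,

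$$\|(R\psi)'\|\le\|\psi\|/\sqrt{r\varepsilon}.\tag{D.2}$$

Given a continuous $\theta:\mathbb R\to\Delta$, put $W_i=R[\Phi_i(\cdot,\theta(\cdot))]$ and $T=-W'$. By (1) and (D.1), $\sum_iW_i=W^*$. So $\sum_iT_i=t\ge t_0$, and we may define

$$\hat\theta_i=\frac{T_i^+}{\sum_jT_j^+}.$$

Each $\Phi_i$ is a fixed Lipschitz function plus a uniformly bounded one. Hence $W_i'$ and $\varepsilon W_i''=rR\Phi_i-\Phi_i$ are bounded independently of $\theta$, and the functions $\hat\theta$ share a Lipschitz constant.

Give $C(\mathbb R,\Delta)$ the topology of locally uniform convergence. The map $\theta\mapsto\hat\theta$ is continuous by dominated convergence, and its image is relatively compact by Arzelà–Ascoli. The Schauder–Tychonoff theorem gives a fixed point.

**Step 2: Prices are nonnegative.** Suppose that $\{T_i<0\}$ is non-empty at the fixed point, and let $O$ be a component. On $O$ we have $\theta_i=0$, so

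$$\varepsilon W_i''=rW_i+d_i-c_i.$$

The right side is strictly increasing on $O$, since $W_i'>0$ and $d_i$ is nondecreasing. Thus $W_i'$ is strictly convex, positive and bounded on $O$, and it vanishes at every finite endpoint.

This is impossible. A bounded convex function on a bounded interval or a half-line that vanishes at the finite endpoints is nonpositive. A bounded convex function on $\mathbb R$ is constant.

Therefore $T\ge0$ and $T=t\theta$, which proves both assertions. The equation $\varepsilon W_i''=rW_i-\Phi_i$ also shows that $W_i''$ is uniformly continuous, because $W_i$, $d_i$, $g$ and $T$ are Lipschitz. □

## Appendix E. Proof of Theorem 1(ii)

Let $\sigma=0$, and take $\Phi$ from Appendix D with $x=x^\eta$ and $\eta=\eta_0$. Put

$$\Psi_i(S,\theta)=c_i-d_i(S)-\Phi_i(S,\theta),\qquad Y=\sum_ic_i-D-rW^*.$$

By (1) and (D.1), $\sum_i\Psi_i=Y$, and $\Psi_i=0$ whenever $\theta_i=0$. The function $Y$ is bounded and Lipschitz, with $Y'=rt-D'$ almost everywhere.

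**Step 1: A covering property.** *For each $S$ and $\omega\in\Delta$, some $\theta\in\Delta$ with $\operatorname{supp}\theta\subseteq\operatorname{supp}\omega$ satisfies $\Psi(S,\theta)=Y(S)\omega$.*

At a vertex $\theta$ of $\Delta$ we have $\Psi(S,\theta)=Y(S)\theta$. This settles the case $Y(S)=0$.

Otherwise, consider the functions $\Psi_i/Y-\omega_i$, for $i\in\operatorname{supp}\omega$, on the face spanned by $\operatorname{supp}\omega$. They sum to zero, and the $i$th is negative when $\theta_i=0$. So a largest one always has its index in $\operatorname{supp}\theta$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the closed sets on which the respective functions are largest have a common point. There all the functions are equal, and hence zero.

**Step 2: Cells.** Fix $\zeta>0$. Constants in $O(\zeta)$ will not depend on $\zeta$ or on the stock.

By Lemma 1, there is a locally finite partition of $\mathbb R$ into intervals $Q$ of length at most $\zeta$, such that $\Psi(\cdot,\theta)$ varies by at most $\zeta$ on the interior of each, for every $\theta$. Choose an interior point $S_Q$ of each cell.

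Triangulate $\Delta$ with mesh at most $\zeta$. Let $\alpha_\omega(\mu)$ be the barycentric weight of the vertex $\omega$ at the point $\mu$. Let $\theta^{Q,\omega}$ be given by Step 1 for $(S_Q,\omega)$, and define

$$\Theta(S,\mu)=\sum_\omega\alpha_\omega(\mu)\,\theta^{Q,\omega}\qquad(S\in Q).$$

This function takes values in $\Delta$ and is Lipschitz in $\mu$. It satisfies $\Theta_i=0$ whenever $\mu_i=0$.

**Step 3: A convexified solution.** We construct a Lipschitz function $y$ with $y(S)\in Y(S)\Delta$ everywhere and

$$y'=rt\,\Theta(S,y/Y)-d'\quad\text{a.e. on }\{Y\ne0\},\tag{E.1}$$

where $d=(d_i)$.

On a component $(a,b)$ of $\{Y>0\}$, choose $b'\in(a,b)$ and $y(b')\in Y(b')\Delta$. Solve (E.1) backwards, with $y^+/\sum_jy_j^+$ in place of $y/Y$. Summing the equations gives $\sum_iy_i=Y>0$. The right side is bounded, so the solution exists on $(a,b']$.

Wherever $y_i<0$ we have $y_i'=-d_i'\le0$. A negative coordinate would therefore stay negative up to $b'$, which is impossible. Thus $y\in Y\Delta$. Let $b'\uparrow b$ and apply Arzelà–Ascoli to obtain a solution on $(a,b)$.

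On a component $(a,b)$ of $\{Y<0\}$, solve forwards from $a'\downarrow a$ instead, using negative parts. Wherever $y_i>0$ we have $y_i'\le0$, so no coordinate becomes positive.

Set $y=0$ on $\{Y=0\}$. Since $\sum_i|y_i|=|Y|$ and (E.1) has a uniformly bounded right side, $y$ is Lipschitz on $\mathbb R$.

Now define $\bar\theta=(y'+d')/(rt)$ and the compact sets

$$A_Q=\{\theta\in\Delta:\ |\Psi(S_Q,\theta)-y(S_Q)|\le K\zeta\}.$$

For a suitable $K$, $\bar\theta(S)$ lies in the convex hull of $A_Q$ for almost every $S\in Q$. There are two cases.

- Suppose $Y(S)\ne0$. Then $\bar\theta(S)$ is an average of points $\theta^{Q,\omega}$ with $|\omega-y(S)/Y(S)|\le\zeta$. Each satisfies $\Psi(S_Q,\theta^{Q,\omega})=Y(S_Q)\omega=y(S_Q)+O(\zeta)$.
- Suppose $Y(S)=0$. Almost everywhere on this set, $y'=0$ and $rt=D'$, so $\bar\theta=d'/D'\in\Delta$. Also $Y(S_Q)$ and $y(S_Q)$ are $O(\zeta)$, so $A_Q$ contains every vertex of $\Delta$.

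**Step 4: Replacing mixtures by intervals.** The $t$-weighted mean of $\bar\theta$ over $Q$ is a convex combination of at most $I$ points of $A_Q$. Divide $Q$ into subintervals whose $t$-weighted lengths have these proportions, and let $\theta(S)$ equal the corresponding point on each. Then $\int_Qt\theta=\int_Qt\bar\theta$.

Hence there is a Lipschitz function $\hat y$ with $\hat y'=rt\theta-d'$ that equals $y$ at all cell endpoints. It satisfies $\sum_i\hat y_i=Y$ and $\|\hat y-y\|=O(\zeta)$. Put

$$W_i=(c_i-d_i-\hat y_i)/r.$$

Then $\sum_iW_i=W^*$ and $T=t\theta\ge0$. Inside every cell,

$$k_i-\Phi_i(S,\theta(S))=\Psi_i(S,\theta(S))-\hat y_i(S)=O(\zeta).$$

Choose $\zeta$ so that these errors have total absolute value at most $\eta/2$. Lemma 4(ii) then gives every core inequality inside the cells. The inequalities extend to cell endpoints by taking right limits. □

## Appendix F. Proof of Theorem 2

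**Step 1: A smooth agreement with a margin.** We need an agreement with $T\ge0$ under which every nonempty proper coalition has slack at least $\eta/2>0$, and for which the expansion (2) is uniform.

In case (i), Appendix D with $x=x^\eta$ provides one, with $W''$ bounded and uniformly continuous.

In case (ii), let $J'$ be a compact interval on which the classical assumptions hold and whose interior contains $J$. Any such interval is invariant, and the planner's problem on it is concave. So $W^*$ is concave and $t$ is nondecreasing. The subsolution argument of Appendix A excludes an upward jump of $t$. After shrinking $J'$ slightly, $W^*$ is therefore $C^1$ on $J'$.

With $Y$ as in Appendix E, equation (1) gives

$$\frac Yt=\frac{I\eta}t+\sum_j\bar f_j(t)-\delta S.$$

This is strictly decreasing in $S$. For small $\eta>0$ it has a unique zero $S^\circ$, in the interior of $J$. Define on $J$

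$$\theta(S)=\int_S^{S^\circ}\frac{d'(\xi)}{Y(\xi)}\exp\Big(-\int_S^\xi\frac{D'}{Y}\Big)d\xi,\qquad\theta(S^\circ)=\frac{d'(S^\circ)}{D'(S^\circ)}.$$

Since $Y$ is Lipschitz and $D'\ge\kappa$, the inner integral tends to $+\infty$ as $\xi\to S^\circ$. So $\theta(S)$ is a weighted average of $d'/D'$ between $S$ and $S^\circ$. It follows that $\theta$ is continuous, lies in $\Delta$, and satisfies $\theta_j\le\nu_j$.

Differentiation gives $Y\theta'=D'\theta-d'$ away from $S^\circ$. Hence the functions $W_i=(c_i-d_i-Y\theta_i)/r$ are $C^1$ on $J$, sum to $W^*$, and have $T=t\theta$. By (3), the slack of $C$ is

$$T_C\sum_{i\in C}\big[\bar f_i(T_C)-\bar f_i(t)\big]+T_C\sum_{j\notin C}\big[f_j(T_j)-\bar f_j(t)\big]+\eta(|C|-I\theta_C),$$

where $\bar f_i(0)=m_i$. The first term is nonnegative. By (7) and compactness, the second is at least $c\,\theta_C$, for some $c>0$ independent of $\eta$. As after (C.1), the slack is at least $\eta/2$ once $\eta\le c/(4I^2)$.

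**Step 2: Convergence of the planner's value.** Let $P_a\psi(S)=\mathbb E\psi(S+\sigma\sqrt a\,Z)$ and $e=W_h^*-W^*$. All $o(\cdot)$ terms below are uniform as $h\to0$.

By Taylor's formula and (1), the discrete Bellman operator maps $W^*$ to $W^*+o(h)$. It is a contraction of modulus $1-rh$ on bounded continuous perturbations of $W^*$. Thus $\|e\|=o(1)$, on $\mathbb R$ in case (i) and on $J'$ in case (ii).

Let $A$ be the Lipschitz constant of $P_he$ on the state space, and let $K$ bound $|b|$. Comparing the Bellman operator at $W^*+e$ and at $W^*$ gives

$$e=\beta P_he+\rho,\qquad\|\rho\|\le KhA+o(h).\tag{F.1}$$

We claim that $A\to0$.

In case (ii), the concave functions $W_h^*$ converge uniformly on $J'$ to the $C^1$ function $W^*$. Their one-sided derivatives therefore converge uniformly on $J$, which proves the claim.

In case (i), the Gaussian kernel gives $\|(P_a\psi)'\|\le\|\psi\|/(\sigma\sqrt a)$. In particular $A$ is finite. Iterating (F.1) gives

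$$P_he=\beta^nP_{(n+1)h}e+\sum_{j=1}^n\beta^{j-1}P_{jh}\rho,$$

and therefore

$$A\le\frac{\|e\|}{\sigma\sqrt{(n+1)h}}+\frac{2\sqrt{nh}}\sigma\,\big(KA+o(1)\big).$$

Take $n=\lfloor\sigma^2/(16K^2h)\rfloor$. Then $A\le A/2+o(1)$, which proves the claim.

By (F.1), it follows in both cases that

$$\beta\,\mathbb E\,e(S^+)-e(S)=o(h),\tag{F.2}$$

uniformly in the stock and the emissions.

**Step 3: Exact stability.** Put $W_i^h=W_i+e/I$, so that $\sum_iW_i^h=W_h^*$. Taylor's formula and (F.2) give

$$\frac{U_i(s)-W_i^h(S)}h=u_i(s_i)-d_i(S)-T_i\,b(S,s)-k_i(S)+o(1).$$

Consider any equilibrium between a proper coalition $C$ and the outsiders. Every action in the support of an outsider $j$ maximizes $u_j(s_j)-T_js_j$ up to $o(1)$. By strict concavity and compactness of the set of prices, it lies within $o(1)$ of $f_j(T_j)$. The coalition thus obtains at most

$$W_C^h(S)+h\big[v_\gamma(C)-k_C+o(1)\big]\le W_C^h(S)-h\eta/4$$

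for all small $h$. For $C=N$, the required inequality is the Bellman equation. □

## Appendix G. Proofs of (b) ⇒ (a) in Theorem 3 and of Theorem 4

Suppose a sharing rule is not windfall-free. After relabelling, $x_1(p)>0$ for some $p\ge0$ with $p_1=0$. Stability gives $0\le x_i\le G$, so $x(0)=0$ and $p\ne0$. Choose $a\in(0,1)$ with $x_1(ap)<x_1(p)$. Let

$$g=0,\qquad d_i(S)=rp_i\max\{S,aS\}.$$

These damages are convex and satisfy Assumption 2. Put

$$F_i(T)=u_i(f_i(T_i))-T_i\sum_jf_j(T_j)+x_i(T).$$

This function is continuous, with $|F(T)|\le K(1+|T|)$. An agreement following $x$ satisfies $W_i=R[F_i(T)-d_i]$. By (D.2),

$$\|T-\chi p\|\le K(1+\|T\|)/\sigma,$$

where $\chi$ is the image under $rR$ of the slope of $\max\{S,aS\}$. The function $\chi$ takes values in $[a,1]$, and it tends to $a$ at $-\infty$ and to $1$ at $+\infty$. Since $T$ is bounded, for large $\sigma$ we obtain

$$\|T-\chi p\|=O(1/\sigma),\tag{G.1}$$

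uniformly over all such agreements.

Since $d_1=0$, the function $rW_1$ is the convolution of $F_1(T)$ with a probability density. Hence, as $\sigma\to\infty$,

$$\liminf_{S\to+\infty}rW_1\ge u_1(m_1)+x_1(p)-o(1),$$

$$\limsup_{S\to-\infty}rW_1\le u_1(m_1)+x_1(ap)+o(1).$$

For large $\sigma$, therefore, $W_1$ increases somewhere, and $T_1<0$ there. So no agreement follows $x$. This proves (b) ⇒ (a).

For Theorem 4, take $x_i(T)=\phi_i(t)$ and $p=(0,1,\dots,1)$. This division is defined and continuous for prices of any sign, has linear growth, and satisfies $x_1(p)>0$. By (6), the argument above applies to every agreement implemented by $\bar s=\tilde s$.

For large $\sigma$, there is thus a stock with $T_1<0$. Since $I\ge3$, (G.1) also gives $0<T_j<t$ there for every $j\ge2$. For $C=N\setminus\{1\}$ we have $T_C>t$, and each $\phi_j$ is strictly increasing beyond $T_j$. Hence

$$\sum_{j\in C}\phi_j(T_C)>\sum_{j\in C}\phi_j(t)=x_C.$$

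By (5), $C$ blocks the agreement. □
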